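# A Stable Superposition Theorem with Outer Functions of Two Variables, and Its Optimal Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine how much the outer functions of a Kolmogorov-type superposition must change when the represented function changes by $\delta$ in the supremum norm. For each $m\ge n+1$ we construct a fixed continuous map $\xi$ into the plane, not of additive form, and an algorithm that writes every continuous $f$ on the $n$-cube with $|f|\le1$ exactly as $\sum_{q=0}^{m-1}\Phi_q[\xi(x+q\mathbf e)]$, in such a way that the $\Phi_q$ change by $O(\delta\log(1/\delta))$. No smoothness is assumed, and for $m\ge2n$ the constant is independent of $n$. No finite sum of continuous functions of fewer than $n$ variables, with fixed continuous inner maps, has a better order. For $m$ outer functions of $d$ variables, where $2\le d<n$ and $m\lfloor d/2\rfloor\ge2n$, the least worst-case change of the terms, summed at a point, is $\delta[1+(n/md)\log(1/\delta)]$ up to absolute constants.*

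**Keywords**—Superpositions, Kolmogorov, Stability, Modulus of continuity, Representation of continuous functions of several variables.

## 1. INTRODUCTION

Throughout, $\mathcal R$ is the real line, $\mathcal E=[0,1]$, $\mathcal D=[0,2]$, and $n\ge2$. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the supremum norm of a function, and $\mathcal B$ for the closed unit ball of $C(\mathcal E^n)$. The letters $c$ and $C$ stand for positive absolute constants.

In the version of Sprecher (1993), the theorem of Kolmogorov (1957) represents each $f\in C(\mathcal E^n)$ as

$$f(x)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\lambda_p\psi(x_p+qe_n)\Big],\tag{1}$$

where only the $\Phi_q$ depend on $f$. Katsuura and Sprecher (1994) compute the $\Phi_q$ by successive corrections. The $r$th correction uses a grid whose index $k_r$ is chosen after inspecting the current residual, so a slight change in $f$ can replace that correction by a quite different one. In a computation, however, $f$ is known only to within some error. We therefore ask whether the number of variables can be reduced with a guaranteed bound on the resulting error in the outer functions, and what the best such bound is.

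A *scheme of type* $(m,d)$ consists of fixed continuous maps $\xi_0,\dots,\xi_{m-1}:\mathcal E^n\to\mathcal R^d$ and an arbitrary rule assigning continuous functions $\Phi_q^f:\mathcal R^d\to\mathcal R$ to each $f\in\mathcal B$. Its *error* is $\sup_f\|f-\sum_q\Phi_q^f\circ\xi_q\|$, and it is *exact* if the error is zero. Its *modulus* is

$$\omega(\delta)=\sup\Big\{\sum_q\big|\Phi_q^f[\xi_q(x)]-\Phi_q^{f'}[\xi_q(x)]\big|:\ x\in\mathcal E^n,\ f,f'\in\mathcal B,\ \|f-f'\|\le\delta\Big\},$$

and its *condition number* is $\sup_{\delta>0}\omega(\delta)/\delta$. In network terms, $\omega$ measures the total change in the outputs of the last hidden layer. We prove:

**THEOREM 1.** *Let $m\ge n+1$, $\theta=n/m$, and $\mathbf e=(1/m,\dots,1/m)$. There are a continuous map $\xi:\mathcal D^n\to\mathcal R^2$ with one-dimensional image, depending only on $n$ and $m$, and a rule assigning continuous functions $\Phi_q^f$ to each $f\in\mathcal B$, such that*

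$$f(x)=\sum_{q=0}^{m-1}\Phi_q^f[\xi(x+q\mathbf e)],\qquad x\in\mathcal E^n.\tag{2}$$

*For $0<\delta\le1/2$ and all $f,f'\in\mathcal B$ with $\|f-f'\|\le\delta$, the rule satisfies*

$$\sum_q\|\Phi_q^f-\Phi_q^{f'}\|\le\frac{C}{(1-\theta)^4}\,\delta\log\frac1\delta,\tag{3}$$

$$\omega(\delta)\le\delta+\frac{C\theta}{(1-\theta)^4}\,\delta\log\frac1\delta.\tag{4}$$

**THEOREM 2.** *Let $1\le d<n$, $m\ge1$, and $0<\delta\le20^{-3}$. Every scheme of type $(m,d)$ with error at most $\delta$ satisfies*

$$\omega(\delta)\ge\frac{1}{1080\,m}\,\delta\log\frac1\delta .$$

Together these give the dependence on all four parameters:

**THEOREM 3.** *Let $2\le d<n$, $m\lfloor d/2\rfloor\ge2n$, and $0<\delta\le1/2$. Put*

$$\Gamma=1+\frac{n}{md}\log\frac1\delta .$$

*(a) The infimum of $\omega(\delta)$ over exact schemes of type $(m,d)$ lies between $c\Gamma\delta$ and $C\Gamma\delta$. One scheme gives the upper bound for all $\delta$.*

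*(b) The infimum of the condition number over schemes of type $(m,d)$ with error at most $\delta$ lies between $c\Gamma$ and $C\Gamma$.*

The two coordinates of $\xi$ can be written once and for all in the form (1). Equation (2) is then a superposition of continuous functions of at most two variables, as in the solution of Hilbert's thirteenth problem by Arnold (1957), and every constituent depends stably on $f$. Theorem 1 is not a statement about eqn (1) itself: its outer functions have two variables, and its inner map is not a sum of functions of one variable. For $d=1$ we prove only the lower bound.

The closest earlier result is that of Kolmogorov (1956). He obtained a representation with $n+1$ fixed maps into a tree, and with outer functions depending continuously on $f$. Continuous dependence in eqn (1) follows from the selection theorem of Bartle and Graves (1952). Since $\mathcal B$ is not compact, neither result gives a modulus on $\mathcal B$, and for general linear surjections no uniformly continuous selection on the ball need exist (Kalton, 2011). The constructive versions of Brattka (2007) and Braun and Griebel (2009) do not provide such a modulus either. We know of no earlier exact scheme with $d<n$ for which $\omega(\delta)\to0$ has been proved.

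With a discontinuous inner function the outer function can be a bounded linear function of $f$ (see Schmidt-Hieber, 2021), so continuity of the $\xi_q$ is essential in Theorem 2. Dzhenzher and Freedman (2025) and Dzhenzher (2026) study a different kind of stability, in which the hidden layer is perturbed and $f$ is held fixed.

## 2. THE FUNCTION $\sigma$ AND THE SYSTEMS OF CUBES

In Sections 2–4 we fix $m\ge n+1$ and set

$$\eta=\tfrac12\theta(1-\theta),\qquad N=\lceil64/\eta\rceil,\qquad\gamma=4mN+1,\qquad u=N/\gamma .$$

Let $\sigma$ be the distribution function of $\sum_{i\ge1}t_i\gamma^{-i}$, where the digits $t_i$ are independent and uniform on $\{0,\dots,N-1\}$. It is continuous, equals $0$ for $t\le0$, and equals $1$ for $t\ge u$. Like the inner function of Katsuura and Sprecher (1994), it is generated by contractions, since

$$\sigma(t)=\frac1N\sum_{i=0}^{N-1}\sigma(\gamma t-i).$$

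Put $h(t)=\min\{\sigma(t-u),\sigma(1-t-u)\}$. For integers $j\ge1$ and $i$, let $J_{j,i}=\gamma^{-j}[i+u,\,i+1-u]$. A *cube of rank* $j$ is a product $Q=J_{j,i_1}\times\dots\times J_{j,i_n}$, and we associate with it the function

$$h_Q(y)=\min_p h(\gamma^jy_p-i_p).$$

These are shifted cube systems of Kolmogorov's kind. We need the following properties. This lemma and the next two are proved in Section 6.

**LEMMA 1.** *(a) The cubes of a given rank are disjoint. Each $h_Q$ is continuous, takes values in $[0,1]$, vanishes off $Q$, and is constant on every cube of higher rank.*

*(b) Given $x$ and $j$, for all but at most $n$ values $q\in\{0,\dots,m-1\}$ there is a cube $Q$ of rank $j$ with $h_Q(x+q\mathbf e)=1$.*

*(c) If $Q$ has rank $j$ and $|y-y'|\le\gamma^{-j-k}$ with $k\ge1$, then $|h_Q(y)-h_Q(y')|\le2N^{-k}$.*

The nonempty sets $S=(Q-q\mathbf e)\cap\mathcal E^n$ will be called the *cells of family* $q$. The corresponding cubes lie in $\mathcal D^n$. A cell has the rank of its cube. We put $h_S(x)=h_Q(x+q\mathbf e)$ and fix a point $x_S\in S$.

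Let $W_j$ be the space of continuous functions on $\mathcal E^n$ that are affine in each variable on every box of the grid of mesh $\gamma^{-j}$. Then $W_j\subset W_{j+1}$. For $j\ge1$ define

$$o_j(v)=\max\{|v(x)-v(y)|:\ x,y\in\mathcal E^n,\ |x-y|\le\gamma^{-j}\}.$$

If $S$ runs over the cells of rank $j$ in one family, $w\in W_j$, and $k\ge1$, then

$$o_{j+k}\Big(\sum_Sa_Sh_S\Big)\le4N^{-k}\max_S|a_S|,\qquad o_{j+k}(w)\le N^{-k}\|w\|.\tag{5}$$

The first inequality follows from Lemma 1(c), because at most two terms are nonzero at a given pair of points. The second follows from $o_{j+k}(w)\le2n\gamma^{-k}\|w\|$.

## 3. THE CONSTRUCTION OF $\xi$

The functions $h_Q$ describe a map into a tree, as in Kolmogorov (1956). We place this tree in the plane by the classical device of attaching rapidly shrinking branches.

List the cubes contained in $\mathcal D^n$ as $Q_1,Q_2,\dots$ in order of nondecreasing rank. Write $h_i=h_{Q_i}$ and $H_i=(h_1,\dots,h_i)$. By Lemma 1(a), $H_{i-1}$ has a constant value $p_i$ on $Q_i$. Hence $H_i$ maps $\mathcal D^n$ into the set $T_i\subset\mathcal R^i$ defined by

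$$T_1=[0,1],\qquad T_i=(T_{i-1}\times\{0\})\cup(\{p_i\}\times[0,1]).$$

We choose nonzero vectors $z_i\in\mathcal R^2$ inductively so that the linear map $\ell_i(t)=\sum_{k\le i}t_kz_k$ is one-to-one on $T_i$. The first vector is arbitrary. The set $\ell_{i-1}(T_{i-1})$ is a finite union of segments. If $z_i$ is parallel to none of them and is short enough, then the segment from $\ell_{i-1}(p_i)$ to $\ell_{i-1}(p_i)+z_i$ meets this union only at its initial point. This makes $\ell_i$ one-to-one on $T_i$, and so

$$\mu_i=\min\{|\ell_i(t)-\ell_i(t')|:\ t,t'\in T_i,\ |t-t'|\ge1/i\}>0 .$$

For $i\ge2$ we also require $|z_i|\le4^{-i}\min_{k<i}\mu_k$. Then $\sum_{k>i}|z_k|<\mu_i$ for every $i$, and

$$\xi(y)=\sum_{i=1}^\infty h_i(y)\,z_i$$

is continuous.

Suppose that $h_k(y)\ne h_k(y')$ for some $k$. For large $i$ we have $|H_i(y)-H_i(y')|\ge1/i$, and therefore

$$|\xi(y)-\xi(y')|\ge\mu_i-\sum_{l>i}|z_l|>0 .$$

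Thus every $h_i$ is constant on the fibers of $\xi$, and $\xi(\mathcal D^n)$ is homeomorphic to the image of $(h_1,h_2,\dots)$ in the Hilbert cube. The coordinate projections map that image into the one-dimensional sets $T_i$ with arbitrarily small fibers. Hence $\xi(\mathcal D^n)$ has topological dimension one.

Put $\xi_q(x)=\xi(x+q\mathbf e)$, and let $\mathcal A_q\subset C(\mathcal E^n)$ be the closed linear span of the functions $h_S$ of family $q$. Each $F\in\mathcal A_q$ is constant on the fibers of $\xi_q$. By compactness, $F=\Phi\circ\xi_q$ for a unique continuous $\Phi$ on $\xi_q(\mathcal E^n)$. Bounded continuous functions on a closed subset of a metric space can be extended to the whole space by a linear operator of norm one (Dugundji, 1951). We thus have a linear map $F\mapsto\Phi$ from $\mathcal A_q$ to the continuous functions on $\mathcal R^2$, with

$$F=\Phi\circ\xi_q,\qquad\|\Phi\|=\|F\|.\tag{6}$$

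It remains to split $f$ stably into a sum of elements of the spaces $\mathcal A_q$.

## 4. CONSTRUCTION OF THE FUNCTIONS $\Phi_q$

We keep Kolmogorov's method of successive corrections, but each correction will use a range of ranks that varies continuously with $f$. This range can be arbitrarily long. The point of the next two lemmas is that their constants do not depend on its length. The first uses truncation, in the spirit of the retractions of Lindenstrauss (1964).

**LEMMA 2.** *For each $\varepsilon>0$ there is a map $P^\varepsilon:\mathcal B\to C(\mathcal E^n)$ such that*

$$\|P^\varepsilon f-f\|\le\varepsilon,\qquad\|P^\varepsilon f-P^\varepsilon f'\|\le5\|f-f'\|,$$

*and $P^\varepsilon f\in W_j$ whenever $j\ge1$ and $o_j(f)\le\varepsilon/2$.*

A *window* is a finitely supported sequence $\chi=(\chi_1,\chi_2,\dots)$ in $[0,1]$ with at least one term equal to $1$. Given a window, we define weights in each family by induction on the rank $i$ of $S$:

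$$\beta_S=\Big(\chi_i-\sum_{\operatorname{rank}S'<i}\beta_{S'}h_{S'}(x_S)\Big)_+,\qquad\alpha_q=\sum_S\beta_Sh_S.\tag{7}$$

Here $t_+=\max(t,0)$, and both sums are over cells of family $q$.

**LEMMA 3.** *We have $0\le\beta_S\le\chi_i$ and $0\le\alpha_q\le1$. At each point, $\alpha_q=1$ for all but at most $n$ values of $q$. If two windows differ termwise by at most $\Delta$, then $\|\alpha_q-\alpha_q'\|\le\Delta$ and $|\beta_S-\beta_S'|\le2\Delta$.*

**The algorithm.** Set

$$a=\theta+\eta,\qquad b=\frac{1-a}2,\qquad\kappa=1-b=a+b,\qquad A=\frac2b,\qquad L=\frac{70}{b^3}.$$

Then $a\le2\theta$, $(1-\theta)/4\le b\le1/2$, and $\kappa\ge1/2$. For $r\ge1$ let $P_r=P^{\kappa^r}$, $\tau_r=\kappa^r/4$, and $\rho_r=b\kappa^r/16$.

For $f\in\mathcal B$ adopt the convention $o_0(f)=2$. The window $\chi^r$ of step $r$ is given by $\chi_i^r=0$ for $i\le r$ and

$$\chi^r_{r+j}=\Big(1-\rho_r^{-1}\operatorname{dist}\big(\tau_r,\,[o_j(f),o_{j-1}(f)]\big)\Big)_+,\qquad j\ge1.\tag{8}$$

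This is a window because $o_j(f)$ decreases from $2$ to $0$ and $\rho_r<\tau_r<2$. We call rank $i$ *active* in step $r$ if $\chi_i^r>0$.

With the weights $\beta_S^r$ of this window, define recursively

$$g_r=P_rf-\sum_{s<r}\sum_q\varphi_q^s,\qquad\varphi_q^r=\frac1m\sum_S\beta_S^r\,g_r(x_S)\,h_S,\tag{9}$$

where $S$ runs over family $q$. The last sum is finite, so $\varphi_q^r\in\mathcal A_q$. We also introduce the defects

$$R_q^r=g_r-m\varphi_q^r=(1-\alpha_q^r)g_r+\sum_S\beta_S^r\,[g_r-g_r(x_S)]\,h_S\tag{10}$$

and their mean $\bar R^r=\frac1m\sum_qR_q^r$. Then

$$g_{r+1}=P_{r+1}f-P_rf+\bar R^r.\tag{11}$$

**The estimates.** Primes will denote the objects belonging to a second function $f'\in\mathcal B$, with $\|f-f'\|\le\delta$. Since $|o_j(f)-o_j(f')|\le2\delta$, the two windows of step $r$ differ termwise by at most $\Delta_r=2\delta/\rho_r$. Note that

$$2\Delta_rA\kappa^r=128\,b^{-2}\delta\le L\delta.\tag{12}$$

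We claim that, for all such $f,f'$ and all $r\ge1$,

$$\|g_r\|\le A\kappa^r,\qquad\|g_r-g_r'\|\le L\delta,\tag{13}$$

and that at every point

$$\frac1m\sum_q|R_q^r|\le aA\kappa^r,\qquad\frac1m\sum_q|R_q^r-R_q'^{\,r}|\le a(L+128b^{-2})\delta.\tag{14}$$

For $r=1$, eqn (13) follows from Lemma 2, since $g_1=P_1f$. Assume eqn (13) for steps $1,\dots,r$. We prove eqn (14) for step $r$. By subdividing the segment from $f$ to $f'$, we may suppose that $\delta\le\rho_r$.

Let $r+j$ be the least rank that is active in step $r$ for $f$ or for $f'$. By eqn (8), both $o_j(f)$ and $o_j(f')$ are less than $\tau_r+3\rho_r\le\kappa^r/2$. Hence $P_rf$ and $P_rf'$ lie in $W_j$.

Next, suppose that rank $s+l$ is active for $f$ in a step $s<r$. Then

$$o_{l-1}(f)>\tau_s-\rho_s\ge\tau_{r-1}-\rho_{r-1}=\tau_r+3\rho_{r-1}>o_j(f),$$

so $l\le j$. The same holds for $f'$. Thus, for both functions, step $s$ uses only ranks at most $s+j$.

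Consider the seminorm $\Omega(v)=\sum_{i\ge r+j}o_i(v)$. Summing the geometric series in eqn (5) gives

$$\Omega(w)\le2N^{-r}\|w\|,\qquad\Omega\Big(\sum_Sa_Sh_S\Big)\le16N^{s-r}\max_S|a_S|,$$

for $w\in W_j$ and for sums over cells of one family with rank at most $s+j$.

By the induction hypothesis, the coefficients $\beta_S^sg_s(x_S)$ are bounded by $A\kappa^s$. By Lemma 3 and eqn (12), they differ from their primed counterparts by at most $L\delta+2\Delta_sA\kappa^s\le2L\delta$. We apply these bounds to the definition of $g_r$ in eqn (9), letting the index $s=0$ account for $P_rf$:

$$\begin{aligned}\Omega(g_r),\ \Omega(g_r')&\le16A\sum_{s=0}^{r-1}N^{s-r}\kappa^s\le\frac{64}NA\kappa^r\le\eta A\kappa^r,\\ \Omega(g_r-g_r')&\le32L\delta\sum_{s=0}^{r-1}N^{s-r}\le\frac{64}NL\delta\le\eta L\delta.\end{aligned}\tag{15}$$

A point lies in at most one cell of each rank in a given family. Therefore $\sum_S|v-v(x_S)|h_S\le\Omega(v)$, when the sum is over cells of that family with rank at least $r+j$. Also, the mean of $1-\alpha_q^r$ over $q$ is at most $\theta$ by Lemma 3. The first part of eqn (14) now follows from eqns (10) and (15).

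For the second part put $v=g_r-g_r'$ and omit the index $r$ from the weights. Then

$$\begin{aligned}R_q^r-R_q'^{\,r}={}&(1-\alpha_q)v-(\alpha_q-\alpha_q')g_r'\\&+\sum_S\beta_S[v-v(x_S)]h_S+\sum_S(\beta_S-\beta_S')[g_r'-g_r'(x_S)]h_S.\end{aligned}\tag{16}$$

At any point, $\alpha_q\ne\alpha_q'$ for at most $2n$ values of $q$. The means over $q$ of the absolute values of the four terms are therefore at most

$$\theta L\delta,\qquad2\theta\Delta_rA\kappa^r,\qquad\eta L\delta,\qquad2\eta\Delta_rA\kappa^r .$$

With eqn (12), this proves eqn (14). Estimating eqn (16) for a single $q$ gives, in the same way,

$$\|R_q^r-R_q'^{\,r}\|\le4L\delta.\tag{17}$$

Finally, eqn (11) and Lemma 2 yield

$$\|g_{r+1}\|\le2\kappa^r+aA\kappa^r=A\kappa^{r+1},$$

$$\|g_{r+1}-g_{r+1}'\|\le(10+aL+128b^{-2})\delta=(L+10-12b^{-2})\delta\le L\delta .$$

The induction is complete.

**Proof of Theorem 1.** By eqn (9) and Lemma 3, $\|\varphi_q^r\|\le A\kappa^r/m$. So $F_q=\sum_r\varphi_q^r$ converges in $\mathcal A_q$. Let $\Phi_q^f$ correspond to $F_q$ under eqn (6). From eqns (9) and (10),

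$$\sum_{s\le r}\sum_q\varphi_q^s=P_rf-\bar R^r,\qquad m\sum_{s\le r}\varphi_q^s=P_rf-\bar R^r+\sum_{s\le r}(\bar R^s-R_q^s).\tag{18}$$

Letting $r\to\infty$ in the first identity gives eqn (2).

At most $b^{-1}\log(1/\delta)$ indices $r\ge1$ satisfy $\kappa^r>\delta$. Hence, for $\delta\le1/2$,

$$\sum_{r\ge1}\min(\delta,\kappa^r)\le\frac3b\,\delta\log\frac1\delta.\tag{19}$$

Equations (13) and (17), with the bound on $\|\varphi_q^r\|$, give $m\|\varphi_q^r-\varphi_q'^{\,r}\|\le5L\min(\delta,\kappa^r)$. Since $L/b\le C(1-\theta)^{-4}$, summation proves eqn (3).

The second identity in eqn (18) becomes $mF_q=f+\sum_r(\bar R^r-R_q^r)$ in the limit. By eqn (14), at every point,

$$\sum_q|F_q-F_q'|\le\delta+2\sum_r\frac1m\sum_q|R_q^r-R_q'^{\,r}|\le\delta+4aL\sum_r\min(\delta,\kappa^r).$$

With eqn (19) and $a\le2\theta$, this is eqn (4). ∎

Stopping after $r$ steps gives an approximate scheme. By eqns (14) and (18), it satisfies

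$$\text{error}\le2A\kappa^r,\qquad\text{condition number}\le5+2aL(2r+1).\tag{20}$$

**REMARK.** Rank $r+j$ can be active in step $r$ only if $o_{j-1}(f)>\kappa^r/8$. For a Hölder continuous $f$, step $r$ therefore uses ranks $O(r)$. For fixed $n$, $m$ and $f$, accuracy $\varepsilon$ is then reached with a number of coefficients polynomial in $1/\varepsilon$. The Hölder exponent does not enter the algorithm.

## 5. THE LOWER BOUND

We construct about $\log(1/\delta)$ perturbations that are nonzero on disjoint sets, and that all affect the outer functions at one common point. Applying them together costs only $\delta$ in the supremum norm, while their effects add. The idea of averaging over a product of segments comes from Godefroy and Kalton (2003). We combine it with a Riesz product and the usual coordinatewise quantile coupling.

**Proof of Theorem 2.** Write $F_q(f,x)=\Phi_q^f[\xi_q(x)]$ and $\omega=\omega(\delta)$. We may assume that $\omega$ is finite. Let $K$ be the largest integer with $20^{2K+1}\delta\le1$. Then $K\ge1$ and $5K\ge2K+3>\log_{20}(1/\delta)$, so

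$$K\ge\tfrac1{15}\log(1/\delta).\tag{21}$$

For $1\le k\le K$ put $M_k=20^{2K+1-k}$. Let $X_1,\dots,X_K$ be independent, with $X_k$ uniform on $\{1,\dots,3M_k\}$, and let

$$t_k=\min\{1,(X_k/M_k-1)_+\}.$$

Thus $t_k=0$ on the first third of the range of $X_k$, and $t_k=1$ on the last third. All expectations below are finite sums, so no regularity of the rule is needed.

*The perturbations.* We construct nonrandom, nonempty open sets $(0,1)^n=U_0\supset U_1\supset\dots\supset U_K$, indices $q_k$, and continuous functions $v_k^0,v_k^1$. They define the random functions

$$f_0=0,\qquad f_k=f_{k-1}+(1-t_k)v_k^0+t_kv_k^1 .$$

Call a continuous function $v$ *admissible at stage* $k$ if it vanishes off $U_{k-1}$ and $\|v\|\le M_k\delta$. Both $v_k^0$ and $v_k^1$ will be admissible. Since $\sum_kM_k\delta\le1$, all functions to which we apply the rule lie in $\mathcal B$.

Suppose that the first $k-1$ stages are complete. Define

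$$\Lambda_k=\sup\ \mathbb E\,|F_q(f_{k-1}+v,x)-F_q(f_{k-1},x)|,\tag{22}$$

the supremum being over all $q$, all $x\in U_{k-1}$, and all admissible $v$. Adding $v$ in $M_k$ equal steps shows that $\Lambda_k\le M_k\omega<\infty$. If $v(x)=M_k\delta$, then $\sum_qF_q$ changes at $x$ by at least $(M_k-2)\delta$, because the error is at most $\delta$. Hence

$$\Lambda_k\ge\frac{M_k\delta}{2m}.\tag{23}$$

Choose $q=q_k$, $v$ and $x$ for which the expectation in eqn (22) exceeds $2\Lambda_k/3$. By continuity this inequality persists for $x$ in an open subset of $U_{k-1}$. Since $d<n$, invariance of domain gives two distinct points $y,z$ of that subset with $\xi_q(y)=\xi_q(z)$. Let $\zeta:\mathcal E^n\to[0,1]$ be continuous, equal to $1$ near $y$ and to $0$ near $z$. Because $F_q(\cdot,y)=F_q(\cdot,z)$,

$$\tfrac23\Lambda_k<\mathbb E\,|F_q(f_{k-1}+v,y)-F_q(f_{k-1}+\zeta v,y)|+\mathbb E\,|F_q(f_{k-1}+\zeta v,z)-F_q(f_{k-1},z)| .$$

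If the first term exceeds $\Lambda_k/3$, take $(v_k^0,v_k^1)=(\zeta v,v)$ and let $U_k$ be a small neighborhood of $y$. Otherwise take $(v_k^0,v_k^1)=(0,\zeta v)$ and let $U_k$ be a small neighborhood of $z$. In either case,

$$\|v_k^1-v_k^0\|\le M_k\delta,\qquad v_k^1-v_k^0=0\ \text{ off }\ U_{k-1}\setminus U_k,\tag{24}$$

$$\mathbb E\,|F_{q_k}(f_{k-1}+v_k^1,x)-F_{q_k}(f_{k-1}+v_k^0,x)|>\Lambda_k/3\quad\text{for }x\in U_k.\tag{25}$$

*The effects add.* Fix $x\in U_K$ and drop it from the notation. Let $s_k=\pm1$ be the sign of the difference inside eqn (25), taken to be $1$ when the difference is zero. It depends only on $X_1,\dots,X_{k-1}$. Let $Z_k$ equal $-s_k/M_k$, $0$, or $s_k/M_k$ according as $X_k$ lies in the first, middle, or last third of its range. Then $Z_k$ has conditional mean zero given $X_1,\dots,X_{k-1}$, and eqn (25) gives

$$\mathbb E[F_{q_k}(f_k)Z_k]>\frac{\Lambda_k}{9M_k}.$$

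For each value of $X_j$, the increment $f_j-f_{j-1}$ is admissible at stage $j$. Moreover $X_j$ is independent of $f_{j-1}$. Equation (22) therefore implies

$$\mathbb E\,|F_{q_k}(f_K)-F_{q_k}(f_k)|\le\sum_{j>k}\Lambda_j .$$

Since $\sum_{k<j}1/M_k\le1/(19M_j)$, we obtain from eqn (23)

$$\sum_k\mathbb E[F_{q_k}(f_K)Z_k]\ge\Big(\frac19-\frac1{19}\Big)\sum_k\frac{\Lambda_k}{M_k}\ge\frac{K\delta}{36m}.\tag{26}$$

*Comparison with $\omega$.* Fix signs $\epsilon_0,\dots,\epsilon_{m-1}$, and put

$$G=\sum_q\epsilon_q[F_q(f_K)-F_q(0)],\qquad\Pi=\prod_{k=1}^K(1+\epsilon_{q_k}Z_k).$$

The function $\Pi$ is a probability density with respect to the law of $X=(X_1,\dots,X_K)$. Let $X'$ have this density. Given the earlier coordinates, the distribution function of $X_k'$ differs from the uniform one by at most $1/(3M_k)$, which is the uniform mass of one point. Generate $X_k$ and $X_k'$ successively as quantiles of a common uniform variable, using an independent variable for each $k$. This couples $X$ and $X'$ so that $|X_k-X_k'|\le1$ for every $k$.

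The sets $U_{k-1}\setminus U_k$ are disjoint, so eqn (24) gives $\|f_K(X)-f_K(X')\|\le\delta$. Consequently

$$\mathbb E[G(\Pi-1)]=\mathbb E\,G(X')-\mathbb E\,G(X)\le\omega .$$

Furthermore, $|G|\le\omega\sum_kM_k\le2M_1\omega$, and

$$\Big|\Pi-1-\sum_k\epsilon_{q_k}Z_k\Big|\le\Big(\sum_k\frac1{M_k}\Big)^2\le\frac4{M_K^2}=\frac1{100M_1}.$$

It follows that $\sum_k\epsilon_{q_k}\mathbb E[GZ_k]\le2\omega$. Average this inequality over all choices of the signs $\epsilon_q$. Since $\mathbb EZ_k=0$, its left side becomes the left side of eqn (26). Hence $\omega\ge K\delta/(72m)$, and eqn (21) completes the proof. ∎

**REMARK.** Addition of the terms was used only in eqn (23). Theorem 2 therefore remains true if the sum is replaced by any fixed function $H(x,F_0,\dots,F_{m-1})$ satisfying $|H(x,F)-H(x,F')|\le\sum_q|F_q-F_q'|$.

The theorem also shows that the indices $k_r$ in the algorithm for eqn (1) cannot be fixed in advance for all $f$. The partial sums would then be bounded linear functions of $f$. By the Banach–Steinhaus theorem, their uniform limits would give an exact scheme with finite condition number.

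**Proof of Theorem 3.** Merging several terms of a scheme into their sum preserves the error and does not increase $\omega$.

For the upper bounds, apply Section 4 with $m\lfloor d/2\rfloor$ terms and merge them in groups of $\lfloor d/2\rfloor$. The result is of type $(m,d)$. Here $\theta\le1/2$ and $\theta\le3n/(md)$. Equation (4) gives the bound in (a). Equation (20), with $r=\lceil C\log(1/\delta)\rceil$, gives the bound in (b).

For the lower bounds, merge the terms of a given scheme in groups of at most $k=\lfloor(n-1)/d\rfloor$. Since $k\ge n/(2d)$, this produces a scheme of type $(m',n-1)$ with $m'=\lceil m/k\rceil\le3md/n$. For $\delta\le20^{-3}$, Theorem 2 gives

$$\frac{\omega(\delta)}\delta\ge\frac{cn}{md}\log\frac1\delta$$

in both (a) and (b). In addition, comparing the constant functions $0$ and $\delta$ shows that an exact scheme has $\omega(\delta)\ge\delta$. Comparing $1$ and $-1$ shows that a scheme with error at most $1/2$ has condition number at least $1/2$. These estimates give the lower bounds, because $\Gamma\le C$ when $\delta>20^{-3}$. ∎

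## 6. PROOFS OF THE SUPPORTING LEMMAS

*Proof of Lemma 1.* The function $\sigma$ is locally constant off the compact set

$$\mathcal K=\Big\{\sum_{i\ge1}t_i\gamma^{-i}:\ t_i\in\{0,\dots,N-1\}\Big\}\subset[0,u).$$

If $t-u\in\mathcal K$ and $k\ge1$, then the fractional part of $\gamma^kt$ lies in $\mathcal K$, because $\gamma^ku$ is an integer. Such a point $t$ belongs to no interval $J_{k,i}$. Hence $\sigma(t-u)$ is constant on every $J_{k,i}$. The reflection $t\mapsto1-t$ permutes these intervals, so $h$ is constant on them too. After rescaling, this is the last assertion of (a). The other assertions are immediate.

We have $h=1$ on $[2u,1-2u]$, whose complement modulo $1$ is an arc of length $4u<1/m$. Since $\gamma\equiv1\pmod m$, the $m$ numbers $\gamma^j(x_p+q/m)$ are equally spaced modulo $1$. For each $p$, at most one of them falls in that arc. This proves (b).

The function $\sigma$ increases by at most $N^{-k}$ on each interval $\gamma^{-k}[i,i+1]$. It therefore increases by at most $2N^{-k}$ on any interval of length $\gamma^{-k}$. Taking minima preserves this bound, and (c) follows. ∎

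*Proof of Lemma 2.* Put $d_1=0$ and $d_j=2(\varepsilon-o_{j-1}(f))_+$ for $j\ge2$. Starting from $w_0=0$, define $w_j\in W_j$ by its values at the nodes $z$ of the grid of mesh $\gamma^{-j}$:

$$w_j(z)=\operatorname{median}\{f(z)-d_j,\ w_{j-1}(z),\ f(z)+d_j\}.$$

Let $l\ge1$ be the first index with $o_l(f)<\varepsilon$. Then $d_l=0$, so $w_l$ interpolates $f$. Each later nodal value lies between $w_{j-1}(z)$ and $f(z)$. By induction, on any closed box of mesh $\gamma^{-l}$, every $w_j$ with $j\ge l$ lies between the minimum and maximum of $f$ on that box. Thus $\|w_j-f\|<\varepsilon$ for $j\ge l$.

If $o_j(f)\le\varepsilon/2$, then $j\ge l$ and $d_i\ge\varepsilon$ for all $i>j$. No further nodal value is changed, so $w_i=w_j$ for $i>j$. Let $P^\varepsilon f$ be this final function.

If $\|f-f'\|\le\delta$, then $|d_j-d_j'|\le4\delta$. A median changes by at most the largest change in its arguments, and an element of $W_j$ attains its norm at a node. Therefore

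$$\|w_j-w_j'\|\le\max\{\|w_{j-1}-w_{j-1}'\|,\ 5\delta\},$$

and the Lipschitz bound follows by induction. ∎

*Proof of Lemma 3.* Fix $q$. Let $\alpha^{(i)}$ be the part of $\alpha_q$ coming from ranks at most $i$, with $\alpha^{(0)}=0$. Let $Y_i$ be the sum of the $h_S$ of rank $i$ in family $q$, so that $0\le Y_i\le1$. By Lemma 1(a), $\alpha^{(i-1)}$ is constant on each cell of rank $i$. Equation (7) therefore reads

$$\alpha^{(i)}=(1-Y_i)\,\alpha^{(i-1)}+Y_i\max\{\chi_i,\alpha^{(i-1)}\}.$$

Hence $0\le\alpha^{(i-1)}\le\alpha^{(i)}\le1$ and $0\le\beta_S\le\chi_i$. If $\chi_i=1$, then $\alpha_q=1$ wherever $Y_i=1$. By Lemma 1(b), at each point this excludes at most $n$ values of $q$.

For two windows, the same recursion gives $\|\alpha^{(i)}-\alpha'^{(i)}\|\le\Delta$ by induction on $i$. Equation (7) then gives $|\beta_S-\beta_S'|\le2\Delta$. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
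| $\mathcal R,\ \mathcal E,\ \mathcal D$ | real line, interval $[0,1]$, interval $[0,2]$ |
| $\mathcal B$ | closed unit ball of $C(\mathcal E^n)$ |
| $m,\ d$ | number of outer functions, number of variables of each |
| $\theta$ | ratio $n/m$ |
| $\mathbf e$ | shift vector $(1/m,\dots,1/m)$ |
| $\omega$ | modulus of a scheme |
| $o_j$ | oscillation at distance $\gamma^{-j}$ |
| $W_j$ | piecewise multilinear functions of mesh $\gamma^{-j}$ |
| $\mathcal A_q$ | closed span of the functions $h_S$ of family $q$ |
| $\mathbb E$ | expectation |
| $\Vert\cdot\Vert$ | supremum norm |
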